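\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\title{Bandits with Singular Rewards in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\delta$-regret of Wang and Rudin compares a learner with the best arm left after the top $\delta$-fraction of the arm space is removed. We determine the minimax $\delta$-regret for the BMO rewards $-\log P$ on $[0,1]^d$, where $P\ge0$ is an unknown polynomial of degree $n\ge2$ that may have zeros. For all $d\ge\log(1/\delta)$ and all large $T$, it is $\log^{(n+1)/2}(1/\delta)\sqrt T$, up to powers of $\log\log(1/\delta)$ and $\log\log T$. The dimension does not appear. The upper bound rests on a fact that applies to every reward: there is a random set of arms, spanning only $\widetilde{\mathcal O}(\log(1/\delta))$ dimensions, that is likely to meet any given measurable set of volume $\delta$. The lower bound also shows that the ordinary minimax regret for degree-$n$ polynomial rewards on the cube is $\widetilde\Theta(d^{(n+1)/2}\sqrt T)$.
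\end{abstract}

\section{Introduction}

In a continuum-armed bandit problem, a learner searches a continuous parameter space through noisy trials. Wang and Rudin \cite{WR} studied this problem when the expected reward has bounded mean oscillation (BMO). Such a reward can be infinite at some arms, so they measured performance by $\delta$-regret, whose benchmark is the top $\delta$-quantile of the reward. Their zooming algorithm has poly-log $\delta$-regret, multiplied by $2^d$ and by a zooming number. They left two directions open: minimax lower bounds for $\delta$-regret, and rewards whose singularities have an analytic form.

Both directions lead to one question. Random search reaches the top $\delta$-quantile with about $1/\delta$ arms, whatever the dimension $d$. Methods that use the structure of the reward can pay only a power of $\log(1/\delta)$, but they pay at least a power of $d$. \emph{Can a learner avoid both costs, and what is the best possible rate?}

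We answer this for the basic family of BMO functions with singularities of analytic form,
\[
f=-\log P,\qquad P\ge0\text{ an unknown polynomial of degree at most }n .
\]
The singular set of $f$ can consist of several points, curves or hypersurfaces. The family contains the potentials $-\sum_i\log\|x-s_i\|^2$ and the example $2\log(1/x)$ worked out in \cite{WR}. We assume no bound on the coefficients of $P$, no sparsity and no low rank. Write $L=\log(1/\delta)$. Theorems \ref{thm:upper} and \ref{thm:lower} show that for fixed $n\ge2$, large $L$, $d\ge L$ and $T\ge L^{7n+25}$, the minimax $\delta$-regret at constant confidence is
\begin{equation}\label{eq:rate}
L^{(n+1)/2}\sqrt T ,
\end{equation}
up to powers of $\log L$ and $\log\log T$. The upper bound holds for all $d$. If two quantiles of $f$ are separated, the regret against the lower one stays bounded as $T\to\infty$.

There are three difficulties. First, $P$ has about $d^n$ unknown coefficients, and $d$ may be far larger than $T$. We construct a random list of arms that is as good as $1/\delta$ independent arms, yet lies in a subspace of dimension $\widetilde{\mathcal O}(L)$ (Theorem \ref{thm:code}). This step assumes only that the reward is measurable, and it removes the dimension from concave bandits as well. Second, the noise multiplies $P$, and $P$ varies over many orders of magnitude. We handle this by a basis exchange whose length is controlled by a John--Nirenberg inequality. Third, hiding a single polynomial needle gives a lower bound of order only $L^{n/2}\sqrt T$. To reach \eqref{eq:rate}, we place a random energy model inside a polynomial.

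\section{Related Works}

Quantile benchmarks appear in full-information learning, where they cost $\sqrt{T\log(1/\delta)}$ \cite{CFH}. Under bandit feedback they have been studied for unstructured reservoirs of arms \cite{CK,Aziz,GS}, and smoothed benchmarks are a close relative \cite{KLSZ}. In those settings the worst-case cost is polynomial in $1/\delta$. The bounds of \cite{WR} use dyadic partitions. The John--Nirenberg constants for cubes were recently shown to be dimension-free \cite{JN}, but a dyadic cube still has $2^d$ children.

Random embeddings are widely used in black-box optimization \cite{REMBO,HeSBO}. Their dimension-free guarantees assume that the objective depends on few directions. For general objectives, the success probabilities in \cite{CMO} depend on the ambient dimension. Closer to our Theorem \ref{thm:code} are the sampling lemmas for random subspaces of the sphere \cite{KR} and for random subcubes of the Boolean cube \cite{ABPSS}. Our Lemma \ref{lem:product} follows their use of hypercontractivity, and by itself gives dimension of order $L^2$. We reach $\widetilde{\mathcal O}(L)$, which \eqref{eq:rate} requires, by adapting the concatenation of codes \cite{Forney}.

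A polynomial reward is linear in its coefficients, so linear bandit algorithms on a fine grid have ordinary regret $\widetilde{\mathcal O}(d^{(n+1)/2}\sqrt T)$ \cite{LS}. For low-rank polynomials on the ball, Huang et al.\ \cite{Huang} obtain the rate $d^{n/2}\sqrt T$. To our knowledge, no lower bound of order $d^{(n+1)/2}\sqrt T$ was known for stochastic rewards of general degree $n$. Our proof uses Derrida's random energy model \cite{Derrida}. It is related in spirit to the hardness threshold of \cite{ABM}, where values are revealed along a tree. Our algorithm adapts the determinant exchange of Awerbuch and Kleinberg \cite{AK} and the misspecified elimination of \cite{LSW}.

\section{Preliminaries}

Let $\mu$ be Lebesgue measure on $[0,1]^d$, and let $[b]=\{1,\dots,b\}$. The letter $C$ denotes an absolute constant and $c_n$ a positive constant depending only on $n$. Both may change from line to line. We use three known results.

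The first is a John--Nirenberg inequality for $\log|P|$. It holds on every convex body, so $\log|P|$ has BMO norm $\mathcal O(n)$ in every dimension. We need it only on the cube.

\begin{theorem}[Nazarov, Sodin and Volberg \cite{NSV}]\label{thm:nsv}
There is an absolute constant $C_0\ge1$ with the following property. For every nonzero polynomial $P$ of degree at most $n$ on $\R^d$, there is $a\in\R$ such that
\[
\mu\{x:\ |\log|P(x)|-a|>n\log(C_0u)\}\le 2/u\qquad\text{for all }u\ge1 .
\]
\end{theorem}

Let $J$ be a countable set. Two uniform strings $\omega,\omega'\in\{0,1\}^J$ are \emph{$\rho$-correlated} if, independently for each $j$, the bit $\omega'_j$ copies $\omega_j$ with probability $\rho$ and is drawn afresh otherwise. The next result follows from hypercontractivity. It passes from finite to countable $J$ by approximation with cylinder sets.

\begin{theorem}[Small-set expansion {\cite[Section 9.5]{OD}}]\label{thm:sse}
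If $A\subseteq\{0,1\}^J$ is a Borel set of measure $a$ and $\omega,\omega'$ are $\rho$-correlated, then $\P(\omega\in A,\ \omega'\in A)\le a^{2/(1+\rho)}$.
\end{theorem}

The last result is the Kiefer--Wolfowitz theorem, after rounding the optimal design up and taking least-squares weights.

\begin{theorem}[{\cite[Chapter 21]{LS}}]\label{thm:kw}
Let $U$ be a linear space of functions on a finite set $\A$, with $1\le\dim U\le p$, and let $\nu\ge p^2$ be an integer. There are points $x_1,\dots,x_h\in\A$, with repeats allowed and $\nu\le h\le2\nu$, and weights $c_i(x)$, such that for all $x\in\A$ and $w\in U$,
\[
w(x)=\sum_{i\le h}c_i(x)w(x_i),\qquad \sum_{i\le h}c_i(x)^2\le p/\nu .
\]
\end{theorem}

\section{Problem Setting: Singular Bandits}

The arm space is $[0,1]^d$. The expected reward $f$ is measurable and finite almost everywhere. In round $t$ the learner plays $A_t$ and observes $Y_t=f(A_t)+\xi_t$. Given the past and $A_t$, the noise $\xi_t$ is centered and $1$-sub-Gaussian. In a \emph{singular bandit problem of degree $n$}, the reward is $f=-\log P$, where $P\not\equiv0$ has degree at most $n$ and is nonnegative on the cube. The learner knows $n$.

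\begin{definition}[$\delta$-regret]
For $0<\delta<1$, let
\[
f^\delta=\inf\{z:\mu\{f>z\}\le\delta\},\qquad R_T^\delta=\sum_{t=1}^T\max\{0,\ f^\delta-f(A_t)\}.
\]
\end{definition}

Since $\mu\{f>z\}>\delta$ for all $z<f^\delta$, continuity of measure gives
\begin{equation}\label{eq:top}
\mu\{f\ge f^\delta\}\ge\delta .
\end{equation}

\begin{remark}
The value $f^\delta$ agrees with that of \cite{WR} whenever theirs is defined. They replace $f(A_t)$ by its conditional expectation given the past. Our algorithm draws all its randomness before the first round, so for it the two definitions coincide. Our lower bound covers $\sum_t(f^\delta-\E f(A_t))$, which is at most the expected regret under either definition.
\end{remark}

\section{Remove the Dimension via Random Codes}\label{sec:code}

Fix $\delta,\beta\in(0,1/2]$, and set
\begin{equation}\label{eq:params}
b=\lceil\log(1/\delta)\rceil,\quad s=\lceil14b/\beta\rceil,\quad \ell=\lceil\log_2(2bs/\beta)\rceil,\quad
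k=14b\ell^3,\quad N=\big(\ell(14\ell)^\ell\big)^b .
\end{equation}
Thus $\ell=\mathcal O(\log(b/\beta))$, $k=\mathcal O(b\ell^3)$ and $\log N=\mathcal O(b\ell\log\ell)$. None of these depends on $d$.

\begin{theorem}\label{thm:code}
For every $d$ there is a random list $\C$ of $N$ points of $[0,1]^d$ such that:
\begin{enumerate}
\item each point of the list is uniformly distributed;
\item the linear span of $\C$ has dimension at most $k$;
\item for every measurable $S$ with $\mu(S)\ge\delta$, we have $\P(\C\cap S=\emptyset)\le\beta$.
\end{enumerate}
\end{theorem}

We build the points from their binary digits. Let $J=[d]\times\{1,2,\dots\}$ and $x(\omega)_i=\sum_h2^{-h}\omega_{ih}$. The map $\omega\mapsto x(\omega)$ is linear, and it sends the uniform measure on $\{0,1\}^J$ to $\mu$.

\begin{definition}[Product code]
A \emph{$(b,s)$-code} on a countable set $J$ is drawn as follows. Give each $j\in J$ an independent uniform label $\pi(j)\in[b]$, and draw independent uniform strings $W^1,\dots,W^s\in\{0,1\}^J$. For each $c\in[s]^b$, the codeword $\omega(c)$ is given by $\omega(c)_j=W_j^{c_{\pi(j)}}$.
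\end{definition}

In words, the labels cut $J$ into $b$ blocks, and a codeword picks one of $s$ strings on each block. Every codeword is uniform, and the $s^b$ codewords span at most $bs$ dimensions.

\begin{lemma}\label{lem:product}
Let $b,s$ be any positive integers. A $(b,s)$-code meets a given Borel set of measure at least $e^{-b}$ with probability at least $e^{-7b/s}$.
\end{lemma}

The proofs of all lemmas are in Appendix \ref{app}. Lemma \ref{lem:product} asks for at least order $b$ independent strings on each block. We replace them by a list of much smaller dimension.

\textbf{Construction:} Cut $J$ into blocks $J_1,\dots,J_b$ by independent uniform labels. Independently for each $i$, let $\mathcal L_i$ be the list formed by $\ell$ independent $(\ell,14\ell)$-codes on $J_i$. Let $\C$ be the image of $\mathcal L_1\times\dots\times\mathcal L_b$ under $x(\cdot)$.

\begin{proof}[Proof of Theorem \ref{thm:code}]
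Each $\mathcal L_i$ has $\ell(14\ell)^\ell$ uniform entries and spans at most $14\ell^3$ dimensions. This gives the size of $\C$ and items 1 and 2. For item 3, replace $S$ by a Borel subset of the same measure, and let $A$ be its preimage in $\{0,1\}^J$.

\textbf{Part I:} Suppose first that each $\mathcal L_i$ is replaced by a list $\mathcal L_i'$ of $s$ independent uniform strings on $J_i$. The product of these lists is a $(b,s)$-code. By Lemma \ref{lem:product}, it misses $A$ with probability at most $7b/s\le\beta/2$.

\textbf{Part II:} Condition on the blocks, and put $\alpha=\beta/(2b)$. We claim that every Borel set $B\subseteq\{0,1\}^{J_i}$ satisfies
\begin{equation}\label{eq:hybrid}
\P(\mathcal L_i\text{ meets }B)\ge\P(\mathcal L'_i\text{ meets }B)-\alpha .
\end{equation}
If $B$ has measure below $\alpha/s$, the right side is negative by a union bound. Otherwise $B$ has measure at least $\alpha/s\ge2^{-\ell}\ge e^{-\ell}$. By Lemma \ref{lem:product}, each of the $\ell$ codes in $\mathcal L_i$ meets $B$ with probability at least $e^{-1/2}>1/2$. The left side is then at least $1-2^{-\ell}\ge1-\alpha$, which proves \eqref{eq:hybrid}.

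Now change $\mathcal L_i'$ into $\mathcal L_i$, one block at a time. When block $i$ is changed, condition on the lists of all other blocks. Let $B$ be the set of strings on $J_i$ that can be completed to a point of $A$ using those lists. The product meets $A$ exactly when the $i$-th list meets $B$. By \eqref{eq:hybrid}, each change lowers the probability of meeting $A$ by at most $\alpha$. The final failure probability is at most $\beta/2+b\alpha=\beta$.
\end{proof}

\begin{remark}
The dimension $k$ is optimal up to the factor $\mathcal O(\ell^3)$. Suppose $r=\lfloor\log_2(1/\delta)\rfloor\le d$. The hyperplanes $x_i=1/2$, $i\le r$, cut the cube into $2^r$ open boxes of volume at least $\delta$. A $k$-dimensional affine subspace meets at most $\sum_{j\le k}\binom rj$ of them. This is less than half unless $k\ge(r-1)/2$.
\end{remark}

By \eqref{eq:top}, every reward satisfies $\max_\C f\ge f^\delta$ with probability at least $1-\beta$. So $\delta$-regret in dimension $d$ reduces to ordinary regret in dimension $k$, and any structure that survives restriction to a subspace can be used. Here is one example besides singular rewards.

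\begin{corollary}\label{cor:concave}
The following hold in every dimension.
\begin{enumerate}
\item For concave $f:[0,1]^d\to[0,1]$, some algorithm has $R_T^\delta\le k^{3/2}\sqrt T\,\mathrm{polylog}(k,T,1/\beta)$ with probability at least $1-2\beta$.
\item For concave $f_1,\dots,f_T:[0,1]^d\to[0,1]$, fixed in advance, some algorithm that observes only the values $f_t(A_t)$ has
$(\sum_tf_t)^\delta-\E\sum_tf_t(A_t)\le Ck^{5/2}\sqrt T\log(kT)+\beta T$.
\end{enumerate}
\end{corollary}

\begin{proof}
The convex hull of $\C$ lies in the cube and has dimension at most $k$. On it, ordinary regret is at most $k^{3/2}\sqrt T\,\mathrm{polylog}(k,T,1/\beta)$ with probability $1-\beta$ in case 1 \cite[Theorem 2]{Fokkema}. It is at most $Ck^{5/2}\sqrt T\log(kT)$ in expectation in case 2, by \cite[Theorem 1]{Lattimore} applied in John's position. Now apply Theorem \ref{thm:code} to the set \eqref{eq:top} for $f$, or for $\sum_tf_t$.
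\end{proof}

\section{Solve Singular Bandits via Basis Exchange}

Let $f=-\log P$, and draw $\C$. Let $V$ be the space of restrictions to $\C$ of polynomials of degree at most $n$. By Theorem \ref{thm:code},
\[
\dim V\le D:=\binom{k+n}{n}.
\]
Let $\phi(x)$ be the vector of values at $x$ of a basis of $V$. A \emph{basis of arms} is a list of arms $(x_i)$ such that the vectors $\phi(x_i)$ form a basis of $\R^{\dim V}$. If $\phi(x)=\sum_ia_i(x)\phi(x_i)$, then $P(x)=\sum_ia_i(x)P(x_i)$.

Repeated pulls give an estimate $p(x_i)$ of $P(x_i)$ with small relative error. From these estimates define
\[
\widehat P(x)=\sum_ia_i(x)p(x_i),\qquad Q(x)=\max_i|a_i(x)|\,p(x_i).
\]
Near a singularity, the terms of $\widehat P(x)$ cancel and relative accuracy is lost. Stage I of Algorithm \ref{alg} detects this cancellation and moves $x$ into the basis. Once $f$ is known to moderate accuracy, Stage II linearizes the logarithm. The parameters are
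\[
\epsilon_j=\frac{2^{-j}}{12\sqrt D},\quad \eta=\frac{\epsilon_0}{8D},\quad
\iota_j=\log\frac{4N(j+1)^2}{\beta},\quad \iota=\iota_0,\quad
\nu_j=\Big\lceil\frac{64D\iota_j}{\epsilon_j^2}\Big\rceil .
\]

\begin{algorithm}[h]
\caption{Code-and-Exchange}\label{alg}
\begin{algorithmic}[1]
\STATE Parameters: $n,\delta,\beta$. Draw $\C$ as in Theorem \ref{thm:code}.
\STATE \textbf{Stage I.} Start from a basis of arms that maximizes $|\det(\phi(x_i))_i|$.
\STATE The first time an arm $x$ is in the basis, play it $\lceil8\iota/\eta^2\rceil$ times and set $p(x)=\exp(-\text{average reward})$.
\WHILE{some $x\in\C$ has $\widehat P(x)<Q(x)/4$}
\STATE Replace by $x$ a basis arm $x_i$ that attains the maximum in $Q(x)$.
\ENDWHILE
\STATE \textbf{Stage II.} Set $\widehat f=-\log\widehat P$ and $\A=\C$.
\FOR{phase $j=0,1,2,\dots$}
\STATE Remove from $\A$ every $x$ with $\widehat f(x)<\max_\A\widehat f-2\epsilon_j$.
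\STATE Apply Theorem \ref{thm:kw} to $U=\{we^{\widehat f}+c:\ w\in V,\ c\in\R\}$ on $\A$, with dimension bound $2D$ and $\nu=\nu_j$.
\STATE Play the resulting arms $x_1,\dots,x_h$, and observe $y_1,\dots,y_h$.
\STATE Simultaneously for all $x\in\A$, replace $\widehat f(x)$ by $\widehat f(x)-\sum_ic_i(x)\big(\widehat f(x_i)-y_i\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of Code-and-Exchange}

\begin{theorem}\label{thm:upper}
Consider any singular bandit problem of degree $n\ge1$, in any dimension. With probability at least $1-4\beta$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:upper}
R_T^\delta\le C\sqrt{DT(\iota+\log\log T)}+Cn^2D^4\iota^3\qquad\text{for all }T\ge3 .
\end{equation}
On the same event, for every $\delta'\in(\delta,1)$ with $\Delta=f^\delta-f^{\delta'}>0$,
\begin{equation}\label{eq:gap}
\sup_TR_T^{\delta'}\le\frac{CD\,(\iota+\log\log(3+1/\Delta))}{\Delta}+Cn^2D^4\iota^3 .
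\end{equation}
\end{theorem}

For fixed $n$ and $\beta$, we have $D=\widetilde{\mathcal O}(L^n)$ and $\iota=\widetilde{\mathcal O}(L)$. So \eqref{eq:upper} is $\widetilde{\mathcal O}(L^{(n+1)/2}\sqrt T+L^{4n+3})$, where only powers of $\log L$ and $\log\log T$ are hidden. The proof uses one lemma for each stage.

\begin{lemma}\label{lem:exchange}
Suppose $P>0$ on $\C$ and $\max_\C f-\min_\C f\le B$. With probability at least $1-\beta$, Stage I stops after at most $2DB$ exchanges, and then $|\widehat f-f|\le\epsilon_0$ on $\C$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Suppose $|\widehat f-f|\le\epsilon_j$ on $\A$ when phase $j$ starts. With conditional probability at least $1-\beta/(2(j+1)^2)$, we have $|\widehat f-f|\le\epsilon_{j+1}$ on $\A$ when it ends.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Part I:} We define a good event. By Theorem \ref{thm:code} and \eqref{eq:top}, $\max_\C f\ge f^\delta$ except with probability $\beta$. Each point of $\C$ is uniform. Theorem \ref{thm:nsv} with $u=2N/\beta$ and a union bound show that, except with probability $\beta$, the reward is finite on $\C$ and
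\[
\max_\C f-\min_\C f\le B:=2n\log(2C_0N/\beta)\le Cn\iota .
\]
Lemma \ref{lem:exchange} fails with probability at most $\beta$. The failure probabilities in Lemma \ref{lem:refine} sum to at most $\beta$. From now on, assume that none of these failures occurs.

\textbf{Part II:} Stage I plays at most $D+2DB$ distinct arms, each at most $CD^3\iota$ times. Each pull has regret at most $B$. So Stage I costs at most $Cn^2D^4\iota^3$.

In Stage II, a maximizer of $f$ on $\C$ is never removed. Hence every arm played in phase $j$ has $f\ge\max_\C f-4\epsilon_j\ge f^\delta-4\epsilon_j$, and the phase costs at most $8\nu_j\epsilon_j\le CD\iota_j/\epsilon_j$. Since $\nu_j\ge4^j$, every phase started by time $T$ has $\iota_j\le C(\iota+\log\log T)$. Fix $\epsilon>0$, and sum separately over the phases with $\epsilon_j>\epsilon$ and over the others. Stage II then costs at most
\[
CD(\iota+\log\log T)/\epsilon+4\epsilon T .
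\]
Optimizing over $\epsilon$ gives \eqref{eq:upper}. Phases with $4\epsilon_j\le\Delta$ have zero $\delta'$-regret. Summing over the remaining phases gives \eqref{eq:gap}.
\end{proof}

\begin{remark}
For $f(x)=2\log(1/x_1)$, the example of \cite{WR}, we have $f^\delta-f^{2\delta}=2\log2$. By \eqref{eq:gap}, the $2\delta$-regret is poly-log in $1/\delta$, uniformly in $T$ and $d$.
\end{remark}

\section{Match the Upper Bound via Random Energies}

\begin{theorem}\label{thm:lower}
For every $n\ge2$ there are $c_n,L_n>0$ with the following property. Let $L=\log(1/\delta)\ge L_n$, $d\ge L$ and $T\ge L^{6n+25}$, and let the noise be standard Gaussian. Put
\[
R_*=c_n\,\frac{L^{(n+1)/2}\sqrt T}{(\log L)^{n+5}} .
\]
For every algorithm, some singular bandit problem of degree $n$ has $\P(R_T^\delta\ge R_*)\ge1/3$, and some such problem has $\sum_{t\le T}(f^\delta-\E f(A_t))\ge R_*$. The same holds for rewards that are polynomials of degree at most $n$ with $|f|\le1$ on the cube.
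\end{theorem}

Together with Theorem \ref{thm:upper} at $\beta=1/16$, this proves \eqref{eq:rate}. The hard rewards will be bounded. Thus allowing $P$ to vanish costs nothing in the leading term, up to the hidden factors.

\begin{remark}
Take $\delta=e^{-d}$. Since $f^\delta\le\max f$, the ordinary regret for bounded polynomials of degree $n$ on $[0,1]^d$ is at least $c_nd^{(n+1)/2}\sqrt T/(\log d)^{n+5}$, for large $d$ and $T\ge d^{6n+25}$. This matches the linear bandit upper bound up to logarithms.
\end{remark}

The reward will combine a known quadratic penalty with an unknown Gaussian polynomial. The penalty confines the good arms to the neighborhood of an error-correcting code. On this code, the Gaussian values are almost independent. We show that any learner remains almost ignorant about all but an exponentially small fraction of the codewords. That fraction is too small to contain a nearly maximal value.

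\textbf{Parameters:} Let $m$ be the largest integer with $3n(n+6)m\lambda^2<L$, where $\lambda=\lceil\log_2m\rceil$. Then $c_nL/\log^2L\le m\le L$. Throughout, $m$ is large in terms of $n$. Set
\[
v=(24n\lambda)^{-2},\qquad\theta=8^{-n}v,\qquad q=\Big\lfloor\frac{\theta^2m}{16\lambda}\Big\rfloor,\qquad r=3q\lambda,\qquad K=2^{nr}.
\]

\begin{lemma}\label{lem:gv}
There are $a_1,\dots,a_m\in\{0,1\}^r$ such that the vectors $z(u)=((-1)^{\langle a_i,u\rangle})_{i\le m}$, for $u\in\{0,1\}^r$, have two properties. For uniform $u$, any $2q$ coordinates of $z(u)$ are independent uniform signs. For $u\ne u'$, we have $|\langle z(u),z(u')\rangle|\le vm$.
\end{lemma}

\textbf{The penalty:} For each $j\in[n]$, take variables $u^j\in[0,1]^r$, $y^j\in[0,1]^m$ and $w^j\in[0,1]^{m\times\lambda}$. Together they form a point $x$ with $d_0\le3nm\lambda\le d$ coordinates. The reward ignores all other coordinates. Define
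\[
\rho_{ji}(x)=\langle a_i,u^j\rangle-y^j_i-\sum_{h=1}^\lambda2^hw^j_{ih},\qquad
W(x)=\sum_{i\le d_0}x_i(1-x_i)+\sum_{j\le n,\,i\le m}\rho_{ji}(x)^2 .
\]
Let $Z$ be the zero set of $W$ in $[0,1]^{d_0}$. Its points are Boolean, and $(y^j_i,w^j_{i1},\dots,w^j_{i\lambda})$ is the binary expansion of the integer $\langle a_i,u^j\rangle\le r\le m$. So each choice of $(u^1,\dots,u^n)$ gives exactly one point of $Z$. Hence $|Z|=K$, and $\mathbf 1-2y^j=z(u^j)$ on $Z$. Write $\bar x$ for a point of $Z$ nearest to $x$ in $\|\cdot\|_\infty$, with ties broken by a fixed order.

\begin{lemma}\label{lem:wall}
On the cube, $\|x-\bar x\|_\infty\le20m\,W(x)$. Both $W$ and its Lipschitz constant for $\|\cdot\|_\infty$ are at most $m^4$.
\end{lemma}

\textbf{The random energies:} Let $g$ be a standard Gaussian vector in $\R^{m^n}$, and put
\[
\psi(x)=\bigotimes_{j=1}^n\frac{\mathbf 1-2y^j}{\sqrt m},\qquad H(x)=\langle g,\psi(x)\rangle .
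\]
On the cube, $\|\psi(x)\|_2\le1$ and $\|\psi(x)-\psi(x')\|_2\le2n\|x-x'\|_\infty$. On $Z$, the values of $H$ have variance $1$ and pairwise covariances at most $v$. The next lemma says that an operator of small trace captures few codewords.

\begin{lemma}\label{lem:capture}
If $0\preceq\Pi\preceq I$ and $\tr\Pi\le\theta m^n$, then at most $n2^{-q}K$ points $x\in Z$ satisfy $\psi(x)^\top\Pi\psi(x)>v$.
\end{lemma}

It holds for all $\Pi$ at once, so it applies to the information gathered by an adaptive learner. Put $\gamma=\sqrt{\theta m^n/T}$.

\begin{lemma}\label{lem:posterior}
Suppose a learner adaptively plays $T$ arms of the cube, observes $\gamma H(A_t)+\xi_t$ with standard Gaussian noise, and then selects $X\in Z$. With probability at least $1-3e^{-8}$,
\[
H(X)\le(1-\sqrt v)\sqrt{2\log K}+12 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $G=H-40n\,m^{n+1}W$, a polynomial of degree at most $n$. Let $\tau$ be an independent uniform round in $[T]$.

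\textbf{Part I:} Suppose first that the reward is $\gamma G$. The penalty is known, so Lemma \ref{lem:posterior} applies with $X=\bar A_\tau$. By Slepian's inequality, $\max_ZH$ stochastically dominates $\sqrt{1-v}\max_{1\le i\le K}\zeta_i+\sqrt v\,\zeta_0$, where the $\zeta_i$ are independent standard Gaussians. Hence $\max_ZH\ge(1-v)\sqrt{2\log K}-2$ with probability tending to $1$ as $m\to\infty$. Put
\[
\Gamma=\sqrt{v\log K}\ge c_n\sqrt m/\lambda^3 .
\]
For large $m$ we have $(\sqrt v-v)\sqrt{2\log K}-14\ge\Gamma\ge16$. Therefore the event
\begin{equation}\label{eq:event}
\max_ZH-H(\bar A_\tau)\ge\Gamma
\end{equation}
has probability at least $0.9$.

\textbf{Part II:} Now condition the prior on $\|g\|_2\le m^n$, which has probability at least $1-m^{-n}$. By Lemma \ref{lem:wall},
\[
H(x)-H(\bar x)\le2n\,m^n\|x-\bar x\|_\infty\le40n\,m^{n+1}W(x).
\]
Thus $G(x)\le H(\bar x)$ for all $x$, and $\max G=\max_ZH$. Also, $|G|$ and the Lipschitz constant of $G$ are at most $M=m^{n+6}$. Since $T\ge m^{6n+25}$, we have $\gamma M\le1/2$.

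Take $f=-\log(1-\gamma G)$ for the singular class, and $f=\gamma G$ for the polynomial class. In both cases $|f-\gamma G|\le\gamma^2M^2$. For fixed $g$, the relative entropy between the laws of the history under $f$ and under $\gamma G$ is at most
\[
T\gamma^4M^4/2\le m^{6n+24}/T\le1/m .
\]
By Pinsker's inequality, the changes of prior and of reward alter the probability of \eqref{eq:event} by at most $m^{-n}+m^{-1/2}$. So \eqref{eq:event} still has probability at least $1/2$.

In both cases $f$ is an increasing function of $G$, with slope between $2\gamma/3$ and $2\gamma$. Consider the arms whose $d_0$ relevant coordinates are within $1/M$ of a maximizer. They satisfy $G\ge\max G-1$, and their volume is at least $M^{-d_0}>\delta$ by the choice of $m$. Hence $f^\delta\ge\max f-2\gamma$, and
\[
f^\delta-f(A_\tau)\ge\tfrac23\gamma\big(\max_ZH-H(\bar A_\tau)\big)-2\gamma .
\]
The right side is always at least $-2\gamma$, and it is at least $\gamma\Gamma/2$ on \eqref{eq:event}. Its expectation is therefore at least $\gamma\Gamma/8$. Moreover, the fraction of rounds with regret at least $\gamma\Gamma/2$ has mean at least $1/2$. So this fraction is at least $1/4$ with probability at least $1/3$, and then $R_T^\delta\ge T\gamma\Gamma/8$.

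Both statements hold on average over $g$, so each holds for some $g$. Finally,
\[
T\gamma\Gamma/8=\sqrt{\theta m^nT}\,\Gamma/8\ge c_nm^{(n+1)/2}\sqrt T/\lambda^4 .
\]
Since $m\ge c_nL/\log^2L$, this is at least $R_*$ for a suitable constant.
\end{proof}

\section{Discussion on Future Directions}

\subsection{Short Horizons and Computation}
Our bounds match only once $T$ exceeds a power of $L$, and we have not optimized that power. Algorithm \ref{alg} also searches through all $N=\exp(\widetilde{\mathcal O}(L))$ arms of $\C$. It saves pulls, but not computation, compared with random search.

\subsection{Other Singularities and Arm Spaces}
Wang and Rudin also mention sums of poles, which are not BMO functions. Theorem \ref{thm:code} applies to them, but Theorem \ref{thm:upper} does not, because the exchange step needs $e^{-f}$ to be linear in the unknown parameters. Our construction also uses the binary digits of the cube. We do not know whether \eqref{eq:rate} is achievable on every convex body.

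\section{Conclusion}
Under $\delta$-regret, a bandit problem on a cube of any dimension reduces to one in dimension about $\log(1/\delta)$, for every measurable reward. For logarithmic singularities of degree $n$, this reduction leads to the minimax rate $\log^{(n+1)/2}(1/\delta)\sqrt T$, up to doubly logarithmic factors.

\appendix
\section{Main Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:product}}
Let the set $A$ have measure $a\ge e^{-b}$. Let $X$ be the fraction of $c\in[s]^b$ with $\omega(c)\in A$, so that $\E X=a$.

Suppose $c$ and $c'$ agree in exactly $h$ positions. Independently for each $j$, the label $\pi(j)$ is one of these positions with probability $h/b$. In that case the two codewords have the same bit at $j$. Otherwise their bits come from different strings and are independent. So $\omega(c)$ and $\omega(c')$ are $(h/b)$-correlated. By Theorem \ref{thm:sse},
\[
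\P(\omega(c)\in A,\ \omega(c')\in A)\le a^{2/(1+h/b)}\le a^{2-2h/b}\le a^2e^{2h}.
\]
For independent uniform $c,c'$, the number $h$ is binomial with parameters $b$ and $1/s$. Therefore
\[
\E X^2\le a^2\Big(1+\frac{e^2-1}{s}\Big)^b\le a^2e^{7b/s}.
\]
By Cauchy--Schwarz, $\P(X>0)\ge(\E X)^2/\E X^2\ge e^{-7b/s}$. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}
At most $N$ arms are ever estimated. For each, the average noise exceeds $\eta/2$ in absolute value with conditional probability at most $2e^{-\iota}\le\beta/N$. So with probability at least $1-\beta$, every estimate satisfies $|P(x)-p(x)|\le\eta\,p(x)$. On this event, for every basis of arms that occurs,
\begin{equation}\label{eq:interp}
|P(x)-\widehat P(x)|\le D\eta\,Q(x)\qquad\text{for all }x\in\C .
\end{equation}
Here $D\eta\le1/12$. Also $Q(x)>0$, because $P(x)>0$ forces $\phi(x)\ne0$.

Consider the potential
\[
\Phi=\frac{|\det(\phi(x_i))_i|}{\prod_iP(x_i)} .
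\]
Replacing $x_i$ by $x$ multiplies $\Phi$ by $|a_i(x)|P(x_i)/P(x)$. When the algorithm makes this exchange, \eqref{eq:interp} gives $P(x)\le Q(x)/3$, while $|a_i(x)|P(x_i)\ge(1-\eta)Q(x)\ge2Q(x)/3$. So the new list is again a basis of arms, and $\Phi$ at least doubles.

The numerator of $\Phi$ is maximal at the start. The denominator can shrink by a factor of at most $e^{DB}$. Hence there are at most $DB/\log2\le2DB$ exchanges.

When the stage stops, $Q\le4\widehat P$ on $\C$. Then $\widehat P>0$, and \eqref{eq:interp} gives $|P/\widehat P-1|\le4D\eta\le1/3$. Thus $|\widehat f-f|\le8D\eta=\epsilon_0$. \qed

\subsection{Proof of Lemma \ref{lem:refine}}
We have $\dim U\le D+1\le2D$ and $\nu_j\ge4D^2$, so Theorem \ref{thm:kw} applies. It gives $\sum_ic_i(x)^2\le2D/\nu_j$, and hence $\sum_i|c_i(x)|\le2\sqrt D$ by Cauchy--Schwarz.

Let $u=\widehat f-f$ before the update. The function $w=e^u-1=Pe^{\widehat f}-1$ belongs to $U$, and $|w-u|\le\epsilon_j^2$ on $\A$. Write $y_i=f(x_i)+\xi_i$. Since $w(x)=\sum_ic_i(x)w(x_i)$, the error after the update is
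\[
u(x)-\sum_ic_i(x)\big(u(x_i)-\xi_i\big)
=(u-w)(x)-\sum_ic_i(x)(u-w)(x_i)+\sum_ic_i(x)\xi_i .
\]
The first two terms together are at most $(1+2\sqrt D)\epsilon_j^2\le\epsilon_j/4$ in absolute value. The weights are fixed before the arms are played. So the last term is sub-Gaussian with variance proxy $2D/\nu_j\le\epsilon_j^2/(32\iota_j)$. Its absolute value exceeds $\epsilon_j/4$ with probability at most $2e^{-\iota_j}$. A union bound over at most $N$ arms completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gv}}
This is the usual Gilbert--Varshamov argument. Draw the $a_i$ independently and uniformly. There are at most $m^{2q}$ nonempty sets of at most $2q$ indices. For each, the corresponding vectors sum to zero modulo $2$ with probability $2^{-r}$. So except with probability $m^{2q}2^{-r}\le2^{-q\lambda}$, any $2q$ of the vectors are linearly independent over $\mathbb F_2$. This gives the first property.

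For fixed $u\ne0$, the coordinates of $z(u)$ are independent signs. By Hoeffding's inequality, their sum exceeds $vm$ in absolute value with probability at most $2e^{-v^2m/2}$. Since $\langle z(u),z(u')\rangle=\sum_iz(u\oplus u')_i$, the second property fails with probability at most $2^{r+1}e^{-v^2m/2}$. As $r\le3v^2m/16$, both failure probabilities tend to zero. \qed

\subsection{Proof of Lemma \ref{lem:wall}}
The absolute values of the coefficients of each linear form $\rho_{ji}$ sum to at most $r+2^{\lambda+1}\le5m$. So $W$ and its Lipschitz constant are at most $d_0+50nm^3\le m^4$.

Let $x'$ be a vertex of the cube nearest to $x$, and let $t=\|x-x'\|_\infty\le1/2$. The first sum in $W$ gives $W(x)\ge t/2$. If $x'\in Z$, the claim follows. Otherwise some $\rho_{ji}(x')$ is a nonzero integer. Then either $t\ge1/(10m)$ or $|\rho_{ji}(x)|\ge1/2$. In both cases $20m\,W(x)\ge1\ge\|x-\bar x\|_\infty$. \qed

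\subsection{Proof of Lemma \ref{lem:capture}}
We first show that for every $m\times m$ matrix with $0\preceq B\preceq I$, and for $z=z(u)$ with $u$ uniform,
\begin{equation}\label{eq:moment}
\E(z^\top Bz)^q\le\big(2(\tr B+2q)\big)^q .
\end{equation}
The left side is the mean of a polynomial of degree $2q$ in $z$. By Lemma \ref{lem:gv}, we may compute it with fully independent signs. Take these to be the signs of a standard Gaussian vector $\zeta$, so that $\E[\zeta\mid z]=\sqrt{2/\pi}\,z$. By Jensen's inequality, the left side is at most $(\pi/2)^q\,\E(\zeta^\top B\zeta)^q$. Gaussian integration by parts and $B^2\preceq B$ give
\[
\E(\zeta^\top B\zeta)^h\le\big(\tr B+2(h-1)\big)\,\E(\zeta^\top B\zeta)^{h-1}\qquad(h\ge1).
\]
Iterating this proves \eqref{eq:moment}.

Now let $x$ be uniform on $Z$. Then $\psi(x)=e^1\otimes\dots\otimes e^n$, where the $e^j=z(u^j)/\sqrt m$ are independent unit vectors with $\E\,e^j(e^j)^\top=I/m$. Define
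\[
S_j=\E\big[\psi(x)^\top\Pi\psi(x)\ \big|\ e^1,\dots,e^j\big].
\]
We have $S_0=\tr\Pi/m^n\le\theta$. Given $e^1,\dots,e^{j-1}$, we can write $S_j=(e^j)^\top B_je^j$ with $0\preceq B_j\preceq I$ and $\tr B_j=mS_{j-1}$.

Suppose $S_{j-1}\le8^{j-1}\theta$. Since $2q\le\theta m$, \eqref{eq:moment} bounds the conditional mean of $S_j^q$ by $(4\cdot8^{j-1}\theta)^q$. By Markov's inequality, $S_j>8^j\theta$ with conditional probability at most $2^{-q}$. Summing over the first $j$ at which this happens gives $\P(S_n>8^n\theta)\le n2^{-q}$. Since $8^n\theta=v$, this is the claim. \qed

\subsection{Proof of Lemma \ref{lem:posterior}}
Condition on the learner's internal randomness. After $t$ rounds, the posterior of $g$ is Gaussian, with some mean $\widehat g_t$ and with covariance
\[
I-\Pi_t=\Big(I+\gamma^2\sum_{i\le t}\psi(A_i)\psi(A_i)^\top\Big)^{-1}.
\]
The matrices $\Pi_t$ increase from $\Pi_0=0$. They satisfy $\Pi_t\preceq I$ and $\tr\Pi_T\le\gamma^2T=\theta m^n$. The matrix $\Pi_t$ is determined once $A_t$ is chosen, before the $t$-th observation.

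For $x\in Z$, put $v_t(x)=\psi(x)^\top\Pi_t\psi(x)$ and $\widehat H_t(x)=\langle\widehat g_t,\psi(x)\rangle$. Given the past and $A_t$, the increment $\widehat H_t(x)-\widehat H_{t-1}(x)$ is centered Gaussian with variance $v_t(x)-v_{t-1}(x)$. By the exponential martingale bound, a sum of such increments with total variance at most $\sigma^2$ exceeds $a>0$ with probability at most $e^{-a^2/(2\sigma^2)}$.

Write $\widehat H_T(x)=H'(x)+H''(x)$, where $H'(x)$ collects the increments with $v_t(x)\le v$ and $H''(x)$ collects the rest. The total variance in $H'(x)$ is at most $v$. By a union bound,
\begin{equation}\label{eq:early}
\P\Big(\max_ZH'>\sqrt{2v\log K}+4\Big)\le e^{-8}.
\end{equation}

Call $x$ \emph{captured} if $v_T(x)>v$. By Lemma \ref{lem:capture}, on every history at most $K'=n2^{-q}K$ points are captured. If $x$ is not captured, then $H''(x)=0$. Otherwise, condition on the history up to the choice of the first $A_t$ with $v_t(x)>v$. The remaining increments have total variance at most $1$. So for $a>0$,
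\[
\P\Big(\max_ZH''>a\Big)\le\sum_{x\in Z}\P(x\text{ is captured})\,e^{-a^2/2}\le K'e^{-a^2/2}.
\]
For large $m$ we have $n\le2^{q/2}$. Since $\log K=3nq\lambda\log2$, it follows that $\log K'\le(1-1/(6n\lambda))\log K$. Hence $\sqrt{2\log K'}\le(1-2\sqrt v)\sqrt{2\log K}$, and
\begin{equation}\label{eq:late}
\P\Big(\max_ZH''>(1-2\sqrt v)\sqrt{2\log K}+4\Big)\le e^{-8}.
\end{equation}

Finally, given the whole history, $H(X)-\widehat H_T(X)$ is centered Gaussian with variance at most $1$. It exceeds $4$ with probability at most $e^{-8}$. Combining this with \eqref{eq:early} and \eqref{eq:late} proves the lemma. \qed

\end{document}
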